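\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Gr}{\mathscr{G}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Local Cooperatability of Quantized Multi-Agent Networks Without Simultaneous Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies identical linear discrete-time agents with unmeasurable states, coordinated from bounded initial values by the finite-level quantized observers and the common feedback gain of Meng, Li and Zhang. Their sufficient condition includes simultaneous stabilizability of the Laplacian modes, and they asked whether it is necessary. It is shown that this assumption can be dropped if the observers are built on a higher-order model of the same agent, obtained by adding memory registers but no inputs. For two or more agents that are not asymptotically stable, stabilizability, detectability and a spanning tree are then necessary and sufficient. One protocol serves any given finite family of graphs with spanning trees, with a number of registers that depends on the agent and the family. The question has a negative answer even without registers: on every unweighted undirected star with at least three nodes, some scalar agents violate simultaneous stabilizability and are still locally cooperatable.
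\end{abstract}

\section{Introduction}

Agents that coordinate over digital channels can send only finitely many symbols per step, and they often measure only part of their own states. Each agent must then estimate its neighbors' states from coded data and compute its input from these estimates. A basic question is for which agents and graphs both tasks can be accomplished.

Quantized averaging was studied with static quantizers in \cite{KBS} and with dynamic coders in \cite{CBZ}. Li {\it et al.} \cite{LFXZ} obtained exact average consensus by combining finite-level quantizers with a decaying scale. This scheme was extended to general linear agents with measurable states in \cite{YX}, and to double integrators with position measurements in \cite{LX}. Meng, Li and Zhang \cite{MLZ} treated general agents $(A,B,C)$, using quantized Luenberger observers and a relative feedback law. They called a network locally cooperatable if every bounded set of initial values admits such a protocol with vanishing estimation errors and disagreements. Their main theorem gives local cooperatability when $(A,C)$ is detectable and a single gain $K$ stabilizes $A-\lambda_iBK$ for the Laplacian eigenvalues $\lambda_2,\dots,\lambda_N$. Later work reduced the data rate for oscillator agents \cite{QXH} and allowed denial-of-service attacks under the same assumption on $K$ \cite{FI}.

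Simultaneous stabilizability is a severe requirement. Consider a single-input agent with no stable eigenvalue on a connected undirected graph. The requirement then forces $|\det A|<(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$ \cite{YX}, and this bound tends to one on long paths. Linear filters relax the bound, but a restriction of the same kind remains \cite{GML}. One can avoid it by giving each agent its own gain and a designated neighbor to follow, but the protocols of \cite{MLZ} use a common gain and the given edge weights. For these protocols, \cite{MLZ} proved necessity under additional hypotheses, including bounds on the quantization errors. Necessity for local cooperatability itself was stated there as an open question.

In this note, we keep the equations of the encoders, decoders and control law of \cite{MLZ}, and apply them to a non-minimal model of the agent. The model has additional memory registers and the same inputs. We prove that, with enough registers, simultaneous stabilizability can be replaced by stabilizability of $(A,B)$ and the existence of a spanning tree. Together with detectability, these conditions are also necessary unless $A$ is stable. Thus no relation between the instability of the agents and the Laplacian spectrum is needed. We also answer the open question in the negative, both for these models and for scalar agents without registers on star graphs.

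The designs in \cite{LFXZ,YX,MLZ,FI} keep the quantizers unsaturated, whereas ours overloads the input quantizer on purpose. Several ingredients are known. Signaling through control actions goes back to Witsenhausen \cite{W}; see also \cite{GS}. Our message decoder is a decision-feedback equalizer. The simulation of automata by saturated linear units is familiar from recurrent networks \cite{SS}. Polynomials in the graph matrix appear in finite-time consensus \cite{SH}, and Lemma \ref{delay} uses standard factorization methods \cite{V}. The contribution is to carry out such a scheme inside the protocol class of \cite{MLZ}, with identical agents and arbitrary bounded initial values in all registers.

Throughout, $|\cdot|$ is the maximum norm of a vector or the induced norm of a matrix, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the vector of ones. A matrix is stable if its spectral radius is less than one. For $k>0$, put $\sat_k(y)=\max\{-k,\min\{y,k\}\}$ and $\dz(y)=y-\sat_1(y)$. Scalar functions act on vectors componentwise.

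\section{Problem Formulation}

There are $N\ge2$ agents, described by
\begin{equation}\label{agent}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. They communicate over a fixed directed graph $\Gr$ with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j\ne i$. Its Laplacian $\Lp=[l_{ij}]$ has eigenvalues $\lambda_1=0,\lambda_2,\dots,\lambda_N$, ordered by real part. The eigenvalue $0$ is simple exactly when $\Gr$ has a spanning tree \cite{RB}.

Let $Q_{\alpha,L}$ round to a nearest point of $\{0,\pm\alpha,\dots,\pm L\alpha\}$; the rule for ties plays no role. In the protocols of \cite{MLZ}, agent $j$ broadcasts the symbols
\begin{equation}\label{symbols}
\begin{aligned}
s_j(t+1)&=Q_{\alpha,L}\big(\gamma^{-t}(y_j(t)-C\hat x_j(t))\big),\\
s_{u,j}(t+1)&=Q_{\alpha_u,L_u}\big(\gamma^{-t}(u_j(t+1)-\hat u_j(t))\big).
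\end{aligned}
\end{equation}
From common initial values, agent $j$ and its receivers compute
\begin{equation}\label{observer}
\begin{aligned}
\hat x_j(t+1)&=A\hat x_j(t)+B\hat u_j(t)+\gamma^tGs_j(t+1),\\
\hat u_j(t+1)&=\hat u_j(t)+\gamma^ts_{u,j}(t+1).
\end{aligned}
\end{equation}
The control law is
\begin{equation}\label{control}
u_i(t)=K\sum_{j=1}^Na_{ij}\big(\hat x_j(t)-\hat x_i(t)\big).
\end{equation}
A \emph{protocol} is a choice, common to all agents, of $\gamma\in(0,1)$, $\alpha,\alpha_u\in(0,1]$, positive integers $L,L_u$, and real matrices $G,K$. These are the classes $\mathscr H(1,+\infty)$ and $\mathscr U(+\infty)$ of \cite{MLZ}.

The network $(A,B,C,\Gr)$ is \emph{locally cooperatable} if, for every $C_0>0$, some protocol gives
\[
x_i(t)-\hat x_i(t)\to0,\qquad x_i(t)-x_j(t)\to0
\]
for all $i,j$, whenever all initial values $x_i(0),\hat x_i(0),\hat u_i(0)$ have norm less than $C_0$.

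For an integer $d\ge0$, the \emph{$d$-extension} of the agent is
\[
\begin{gathered}
A_d=\diag(A,0_{m\times m},0_{d\times d}),\qquad B_d=(B^T,I_m,0)^T,\\
C_d=\diag(C,I_m,I_d).
\end{gathered}
\]
Its state is $(x_i,\xi_i,\zeta_i)$, where $x_i$ obeys (\ref{agent}), $\xi_i(t+1)=u_i(t)$ and $\zeta_i(t+1)=0$. A protocol for the extension is (\ref{symbols})--(\ref{control}) written for $(A_d,B_d,C_d)$. Its gains are denoted by $G_d$ and $K_d$.

\begin{remark}
The extension needs no new sensor or actuator. The register $\xi_i$ stores the agent's last input, and the registers $\zeta_i$ are zero after time $0$. A protocol for the extension is therefore a protocol for the original agents, with an observer of order $n+m+d$ and more symbols per step. The only quantity that an agent forms from its neighbors' data is still the $m$-dimensional input (\ref{control}).
\end{remark}

\section{Main Results}

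We shall refer to three conditions.

\smallskip
\textbf{A1)} Some real $K$ makes $A-\lambda_iBK$ stable for $i=2,\dots,N$.

\smallskip
\textbf{A2)} The pair $(A,C)$ is detectable.

\smallskip
\textbf{A3)} The pair $(A,B)$ is stabilizable.
\smallskip

Theorem 1 of \cite{MLZ} states that \textbf{A1)} and \textbf{A2)} imply local cooperatability. Our first theorem removes \textbf{A1)} by raising the order of the observer. Theorems \ref{main}, \ref{path} and \ref{star} are proved in the Appendix.

\begin{theorem}\label{main}
Suppose that \textbf{A2)} and \textbf{A3)} hold. Let $\mathbb G$ be a finite family of weighted directed graphs, each with a spanning tree. Then there exist $d$, $K_d$ and $\gamma\in(0,1)$ with the following property. For every $C_0>0$ there are $G_d$, $L$ and $L_u$ such that, with $\alpha=\alpha_u=1$, for every $\Gr\in\mathbb G$ and all initial values of norm less than $C_0$, the estimation errors and state differences of $(A_d,B_d,C_d,\Gr)$ are $O(\gamma^t)$.
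\end{theorem}

\begin{remark}
The family may consist of all graphs with $0$--$1$ weights, a spanning tree and at most $\bar N$ nodes. The design then uses no information about the network other than $\bar N$. The common trajectory is the same as in \cite{MLZ}. Indeed, let $\phi^T\Lp=0$ and $\phi^T\mathbf 1=1$. Then $\sum_i\phi_iu_i=0$, and so
\[
x_i(t)-A^t\sum_j\phi_jx_j(0)=O(\gamma^t).
\]
\end{remark}

\begin{remark}
If $\hat u_i$ were equal to $u_i$, the estimation error would not depend on the control input. When the input quantizer is overloaded, $\hat u_i$ moves slowly, and the fast part of $u_i$ appears in the innovation of agent $i$. The proof uses this to pass digital messages through (\ref{control}). Each message is shaped so that its effect on the plant ends after finitely many steps, up to a small error. The construction proves existence only: $d$, $L$ and the transients can be very large. When \textbf{A1)} holds, the observer of order $n$ in \cite{MLZ} is far more economical.
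\end{remark}

If $A$ is stable, \textbf{A1)} and \textbf{A2)} hold on every graph. In the remaining case, the hypotheses of Theorem \ref{main} cannot be weakened.

\begin{theorem}\label{iff}
Let $\rho(A)\ge1$. The network $(A_d,B_d,C_d,\Gr)$ is locally cooperatable for some $d$ if and only if \textbf{A2)} and \textbf{A3)} hold and $\Gr$ has a spanning tree.
\end{theorem}

\noindent\textbf{Proof}: Sufficiency follows from Theorem \ref{main}. The first two arguments for necessity follow Theorems 5 and 6 of \cite{MLZ}.

If \textbf{A3)} fails, there is a complex row vector $w\ne0$ with $wB=0$, $wA=\vartheta w$ and $|\vartheta|\ge1$. Then $w(x_1-x_2)(t)=\vartheta^tw(x_1-x_2)(0)$, which does not tend to zero for suitable small initial states.

If \textbf{A2)} fails, there is an arbitrarily small $x_0\in\R^n$ with $CA^tx_0=0$ for all $t$ and $A^tx_0\not\to0$. Take $x_1(0)=x_0$ and all other initial values zero. All symbols, estimates and inputs remain zero, so $x_1(t)-\hat x_1(t)=A^tx_0$.

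If $\Gr$ has no spanning tree, two disjoint nonempty sets of nodes receive no edges from outside. Each supports a nonzero left null vector of $\Lp$. Hence there is a real $w\ne0$ with $w^T\Lp=0$ and $w^T\mathbf 1=0$. By (\ref{control}),
\[
\sum_iw_ix_i(t)=A^t\sum_iw_ix_i(0).
\]
Agreement forces the left side to tend to zero for all small initial states. This contradicts $\rho(A)\ge1$. \qed

\smallskip
Theorem \ref{main} does not follow by applying the theorem of \cite{MLZ} to the extension, because the registers need not restore \textbf{A1)}.

\begin{theorem}\label{path}
Suppose that $\rho(A)>1$ and that \textbf{A2)} and \textbf{A3)} hold. Let $\Gr$ be the undirected path on $N$ nodes with unit weights. For all sufficiently large $N$, the network $(A_d,B_d,C_d,\Gr)$ violates \textbf{A1)} for every $d$, and it is locally cooperatable for some $d$.
\end{theorem}

An extension is itself an agent of the form (\ref{agent}), so Theorem \ref{path} settles the question of \cite{MLZ}. The next theorem shows that the answer remains negative for controllable and observable agents with no registers.

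\begin{theorem}\label{star}
Let $A=a>1$ and $B=C=1$. Let $\Gr$ be the undirected star on $N\ge3$ nodes with unit weights. If
\begin{equation}\label{range}
\frac{N+1}{N-1}\le a<\frac{N+31/30}{N-1},
\end{equation}
then \textbf{A1)} fails and $(a,1,1,\Gr)$ is locally cooperatable. The parameters $K$, $G$ and $\gamma$ can be chosen independently of $C_0$, and the errors are $O(\gamma^t)$.
\end{theorem}

\begin{remark}
Theorem 3 of \cite{MLZ} derives \textbf{A1)} when, uniformly in $C_0$, the gains are bounded, $\gamma$ is bounded away from one, and the quantization errors are bounded. Theorem \ref{star} shows that the last hypothesis cannot be omitted.
\end{remark}

\begin{remark}
If $B\ne0$, no protocol (\ref{symbols})--(\ref{control}) works for all initial values. By (\ref{observer}), $\hat u_i(t)$ has a limit within $\alpha_uL_u/(1-\gamma)$ of $\hat u_i(0)$. The two objectives force $u_i\to0$ and then $B\hat u_i\to0$, which is impossible when $|B\hat u_i(0)|$ is large. The dependence on $C_0$ in our theorems is therefore unavoidable.
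\end{remark}

\section{Numerical example}

Take three agents with $a=2.01$ on an undirected path with unit weights, which is the star with $N=3$. The nonzero Laplacian eigenvalues are $1$ and $3$. Condition \textbf{A1)} would require both $K>1.01$ and $K<3.01/3$, so it fails.

Choose $K=1.011$ and $G=2.01$. The two disagreement modes have eigenvalues $0.999$ and $-1.023$. Let $W(t)$ be $(-1)^t$ times the argument of the middle agent's input quantizer, in units of its range. With its small error term omitted, the recursion (\ref{Wrec}) of the Appendix reads
\[
\begin{aligned}
W(t)={}&1.023\,W(t-1)-3.022\dz W(t-1)\\
&-5.06322\dz W(t-2)-4.06422\dz W(t-3).
\end{aligned}
\]
Starting from a first overload $W(0)=1.02$, it gives
\[
\begin{array}{c|ccccccc}
t&0&1&2&3&4&10&11\\ \hline
W&1.020&0.983&0.904&0.844&0.863&0.989&1.012
\end{array}
\]
Each overload pushes the oscillation back into the range of the quantizer. Since that range shrinks like $\gamma^t$, so does the disagreement.

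\section{Conclusion}

We have shown that simultaneous stabilizability is not necessary for local cooperatability. When the observer may use memory registers and $\rho(A)\ge1$, the exact conditions are stabilizability, detectability and a spanning tree.

Two problems remain. We have no exact characterization for observers of order $n$; Theorem \ref{star} shows only that \textbf{A1)} is not the boundary. Also, our number of registers and our data rate depend on the family of graphs. The question in \cite{MLZ} of a data rate independent of $N$ is not addressed here.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We always take $\alpha=\alpha_u=1$, $\gamma\in[1/2,1)$ and $L_u=\theta$, where $\theta$ is an integer with $\theta\ge2(1+|C|)C_0+2$. Note that $|Q_{1,L}(y)-\sat_L(y)|\le1/2$ for all $y$.

Unless stated otherwise, every state, input and estimate at time $t$ is \emph{normalized}, that is, divided by $\theta\gamma^t$. It thus suffices to prove that the normalized errors are bounded. Put $e=x-\hat x$ and $h=u-\hat u$. The input encoder becomes
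\begin{equation}\label{uhat}
\begin{aligned}
\gamma\hat u(t+1)&=\hat u(t)+\theta^{-1}Q_{1,\theta}(\theta w(t)),\\
w(t)&=\gamma u(t+1)-\hat u(t),\qquad t\ge0.
\end{aligned}
\end{equation}
Signals are zero at negative times. The letter $q$ denotes both a complex variable and the delay $(qf)(t)=f(t-1)$. We often omit the agent index. Where $\Lp$ occurs, signals are stacked over the agents and Kronecker products with identity matrices are understood.

\begin{lemma}\label{slow}
Suppose that $|u(s)|\le R$ for $s\le t$ and $(1-\gamma)(R+1)\le1/2$. Then $|\hat u(s)|\le R+1$ and $|\hat u(s)-\hat u(s-1)|\le2$ for $s\le t$.
\end{lemma}

\noindent\textbf{Proof}: Both bounds hold at $s=0$. Assume them at $s<t$. Each component of $\hat u(s)+\sat_1(w(s))$ is obtained by moving that of $\hat u(s)$ toward that of $\gamma u(s+1)$, by one unit or until it arrives. It therefore lies in $[-R,R]$. By (\ref{uhat}),
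\[
\gamma|\hat u(s+1)|\le R+1/4\le\gamma(R+1).
\]
The increment is at most $1+(1-\gamma)(R+1)\le2$. \qed

\begin{lemma}\label{delay}
Let $\mathcal A,\mathcal B,\mathcal C$ be complex polynomial matrices in $q$, with $\mathcal A(0)$ invertible. Suppose that $(\mathcal A,\mathcal B)$ has full row rank and $\binom{\mathcal A}{\mathcal C}$ has full column rank for $0<|q|\le1$. For every integer $D\ge1$ there is a polynomial matrix $\Gamma=(\Gamma^v,\Gamma^y)$, real if the data are real, such that
\begin{equation}\label{T}
\mathcal T(q)=\begin{pmatrix}\mathcal A&-\mathcal B\\-q^D\Gamma^y\mathcal C&I-q^D\Gamma^v\end{pmatrix}
\end{equation}
is invertible for $|q|\le1$.
\end{lemma}

\noindent\textbf{Proof}: The rational functions with no pole in the closed unit disk form a principal ideal domain, over the real or the complex numbers. Its units are the elements with no zero in that disk. The matrices $(\mathcal A,-\mathcal B)$ and $\binom{\mathcal A}{q^D\mathcal C}$ have full rank on the whole disk, so their invariant factors are units. By the Smith form, there are matrices $U,V,E_1,E_2$ over this ring such that
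$\left(\begin{smallmatrix}\mathcal A&-\mathcal B\\U&V\end{smallmatrix}\right)$
is invertible on the disk and $E_1\mathcal A+q^DE_2\mathcal C=I$.

Subtract $UE_1$ times the first block row from the second. The second row becomes $(q^DUE_2\mathcal C,Y)$, where $Y=V+UE_1\mathcal B$. Setting $q=0$ shows that $Y(0)$ is invertible.

Let $Z$ be the Taylor polynomial of order $D-1$ at zero of $-\log(Y(0)^{-1}Y(q))$, and put $S=\exp(Z)Y(0)^{-1}$. Then $S$ is entire and everywhere invertible, and $SY=I+O(q^D)$ near zero. Multiplying the second block row by $S$ gives (\ref{T}) with
\[
\Gamma^y=-SUE_2,\qquad\Gamma^v=q^{-D}(I-SY).
\]
These are analytic on a disk of radius greater than one. Their Taylor polynomials converge uniformly on $|q|\le1$, so truncation at a high order preserves invertibility. \qed

\smallskip
A \emph{machine} consists of a positive integer $J$, a finite set of vectors $\mathscr S=-\mathscr S$ containing $0$, and odd maps
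\[
\begin{gathered}
\Phi:\mathscr S\times\{-J,\dots,J\}^{p+m}\to\mathscr S,\\
\psi=(\psi_1,\psi_2):\mathscr S\to\R^n\times\R^m.
\end{gathered}
\]
Given inputs $\tilde o(t)$ with $\tilde o(-1)=0$, it runs from $\sigma(0)=0$ and $r(0)=0$ by
\begin{equation}\label{run}
\begin{gathered}
\sigma(t+1)=\Phi(\sigma(t),\tilde o(t-1)),\\
g(t)=\psi_1(\sigma(t)),\qquad r(t+1)=\psi_2(\sigma(t)).
\end{gathered}
\end{equation}
For an extended agent, put $o=(Ce,\xi-\hat\xi)$.

\begin{lemma}\label{machine}
For every machine and every $K\in\R^{m\times n}$ there are $d$ and $K_d$ with the following property. For all $C_0,\theta,\gamma$ as above, there are $L$ and $G_d$ such that, on any graph and for initial values of norm less than $C_0$, each agent satisfies
\begin{equation}\label{impl}
\begin{aligned}
\gamma\hat x(t+1)&=A\hat x(t)+B\hat u(t)+g(t)+\varepsilon(t),\\
K_d(\hat x,\hat\xi,\hat\zeta)(t)&=K\hat x(t)+r(t)+\varepsilon'(t),
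\end{aligned}
\end{equation}
with $|\varepsilon|,|\varepsilon'|\le1$. Here $g$ and $r$ come from (\ref{run}), with $\tilde o(0)=0$ and
\[
|\tilde o_l(t)-o_l(t)|\le2\quad\text{whenever }|o_l(t)|\le J.
\]
Moreover, $(\xi-\hat\xi)(t+1)=h(t)/\gamma$, and $\hat\zeta$ is bounded.
\end{lemma}

\noindent\textbf{Proof}: Split the symbol $s(t+1)$ into $s^o(t)=Q_{1,L}(\theta o(t))$ and the part $s^\zeta(t)$ that belongs to $\zeta$. Assign a level $k_l>0$ to register $l$, and call $\tau_l(t)=(k_l/L)s^\zeta_l(t)$ its read-out.

Let $f(t)$ be any fixed linear form in $s^o(t)$ and $\tau(t)$. The corresponding row of $G_d$ can be chosen so that the unnormalized $\hat\zeta_l(t+1)$ equals $-\gamma^{t+1}(L/k_l)f(t)$. Since $\zeta(t+1)=0$,
\begin{equation}\label{unit}
\begin{gathered}
|\tau_l(t+1)-\sat_{k_l}(f(t))|\le k_l/(2L),\\
|\tau_l(0)|\le k_l(2C_0+1)/L.
\end{gathered}
\end{equation}
The levels will not depend on $L$. All terms $O(1/L)$ below are uniform in time, in the graph and in the initial values.

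\emph{Inputs.} For each $l\le p+m$ and $j=1,\dots,J$, use two registers with $f=s^o_l$ and levels $j\theta$ and $j\theta-1$. Take the difference of their read-outs at time $t+1$ and sum over $j$. Because $s^o_l(t)$ is an integer, the result is $\tilde o_l(t)+O(1/L)$, where
\[
\tilde o_l(t)=\sgn(s^o_l(t))\min\{J,\lfloor|s^o_l(t)|/\theta\rfloor\}.
\]
For $L\ge J\theta$ this has the stated accuracy. The lower bound on $\theta$ gives $\tilde o(0)=0$.

\emph{Transitions.} Label $\mathscr S$ by consecutive integers through an odd bijection, and identify states with their labels. The code
\[
\nu=(2J+1)^{p+m}\sigma+\sum_{l=1}^{p+m}(2J+1)^{l-1}\tilde o_l
\]
is an odd bijection from the pairs $(\sigma,\tilde o)$ onto a range $\{-J',\dots,J'\}$. Let $\nu(t)$ be the code of $(\sigma(t),\tilde o(t-1))$.

For each $j=1,\dots,J'$, use two registers with levels $j-1/3$ and $j-2/3$, all with one common form $f$. Suppose that $|f(t)-\nu(t)|\le1/3$. Then three times the difference of their read-outs at time $t+1$ is
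\[
\sgn(\nu(t))\,1_{\{|\nu(t)|\ge j\}}+O(1/L).
\]
Every odd function of $\nu$ is a linear combination of these step functions. Hence fixed linear forms in $\tau(t+1)$ give $\sigma(t+1)$ and $\psi(\sigma(t+1))$ up to $O(1/L)$. By (\ref{unit}), the forms for $\sigma$, $\psi$ and $\tilde o$ give the correct value zero at time $0$, again up to $O(1/L)$.

Define $f$ by substituting the forms for $\sigma$ and $\tilde o$ into the code. The error bound at time $t+1$ does not depend on the size of $|f(t)-\nu(t)|$, as long as this is at most $1/3$. For large $L$, that inequality therefore holds for all $t$ by induction.

\emph{Outputs.} Let the $x$-rows of $G_d$ produce $\theta$ times the form for $\psi_1$, and let the $\xi$-rows be zero. Use $m$ further registers whose normalized estimates at time $t+1$ equal the form for $\psi_2(\sigma(t))$. Let $K_d$ add these estimates to $K\hat x$. Their initial norm is less than one, so (\ref{impl}) holds for large $L$.

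In total, $d=2J(p+m)+2J'+m$. The formula for $\xi-\hat\xi$ follows from (\ref{observer}). Finally, $\hat\zeta$ is bounded because the symbols are. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}:

\textbf{Step 1: a linear loop with delay.} Let $\Lambda$ be the set of all Laplacian eigenvalues of the graphs in $\mathbb G$. Let it have $M+1$ elements, and put $D=4(M+1)$.

Choose $F$ with $A-BF$ stable. The polynomial $c\mapsto\det(I-A+cBF)$ is nonzero at $c=1$, so it has finitely many roots. Hence some nonzero real multiple $K$ of $F$ satisfies
\begin{equation}\label{dc}
\det(I-A+\lambda BK)\ne0,\qquad\lambda\in\Lambda\setminus\{0\}.
\end{equation}
The pair $(A,K)$ is detectable because $A-BF$ is stable.

Put $\iota_0=0$ and $\iota_\lambda=1$ for $\lambda\ne0$. For $\lambda\in\Lambda$, define
\[
\mathcal A_\lambda=\begin{pmatrix}I-q\iota_\lambda A&0&-\lambda q^5B\\0&I-qA&-q(1-q^4)B\\K&0&I\end{pmatrix},
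\]
\[
\mathcal B_\lambda=\begin{pmatrix}\lambda qI&0\\-qI&0\\0&-\lambda I\end{pmatrix},\quad
\mathcal C=\begin{pmatrix}0&C&0\\0&0&(1-q)I\end{pmatrix}.
\]
The matrix $\mathcal A_\lambda(0)$ is invertible. We check the rank conditions of Lemma \ref{delay} at a point $0<|q|\le1$.

A left null vector $(w_1,w_2,w_3)$ of $(\mathcal A_\lambda,\mathcal B_\lambda)$ satisfies
\[
\begin{gathered}
w_2=\lambda w_1,\qquad\lambda w_3=0,\qquad w_3=\lambda qw_1B,\\
w_1(I-q\iota_\lambda A)+w_3K=0.
\end{gathered}
\]
If $\lambda=0$, it vanishes. If $\lambda\ne0$, then $w_3=0$, $w_1B=0$ and $w_1(I-qA)=0$, so it vanishes by \textbf{A3)}.

A common right null vector $(z,e,u)$ of $\mathcal A_\lambda$ and $\mathcal C$ has $(1-q)u=0$. Thus $(I-qA)e=0$ and $Ce=0$, and \textbf{A2)} gives $e=0$. There are three cases.
\begin{itemize}
\item If $\lambda=0$, the first block row gives $z=0$.
\item If $\lambda\ne0$ and $q\ne1$, then $u=0$, $Kz=0$ and $(I-qA)z=0$. Detectability of $(A,K)$ gives $z=0$.
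\item If $\lambda\ne0$ and $q=1$, then $(I-A+\lambda BK)z=0$, and (\ref{dc}) gives $z=0$.
\end{itemize}
In each case $u=-Kz=0$.

Lemma \ref{delay} now gives a polynomial matrix $\Gamma_{[\lambda]}$ and a matrix $\mathcal T_\lambda$ for every $\lambda\in\Lambda$. Choose them real for real $\lambda$, and with conjugate coefficients for conjugate $\lambda$. Lagrange interpolation yields real polynomial matrices $\Gamma_0,\dots,\Gamma_M$ with
\[
\Gamma_{[\lambda]}(q)=\sum_{j=0}^M\lambda^j\Gamma_j(q),\qquad\lambda\in\Lambda.
\]

For $\Gr\in\mathbb G$, let $\Pi=I-\mathbf 1\phi^T$ be the projection onto the range of $\Lp$ along $\mathbf 1$. Form $\mathcal T_\Gr$ from $\mathcal T_\lambda$ by replacing $\lambda$ by $\Lp$ and $\iota_\lambda$ by $\Pi$. Since $0$ is a simple eigenvalue, some basis of $\mathbb C^N$ makes $\Lp$ triangular and $\Pi=\diag(0,1,\dots,1)$. Hence $\det\mathcal T_\Gr=\prod_i\det\mathcal T_{\lambda_i}$ has no zero in $|q|\le1$. The Taylor coefficients of $\mathcal T_\Gr^{-1}$ are therefore absolutely summable. So there is a constant $c_*$ such that
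\begin{equation}\label{bibo}
\max_{s\le t}|f(s)|\le c_*\max_{s\le t}|(\mathcal T_\Gr f)(s)|
\end{equation}
for all signals $f$, all $t$ and all $\Gr\in\mathbb G$.

\textbf{Step 2: the machine.} Let $X$ and $J$ be positive integers, to be fixed in Step 3. Write $\langle\cdot\rangle$ for rounding toward zero followed by $\sat_X$. A message is a vector $\mu=(\mu^0,\dots,\mu^M)$ with $\mu^j\in\{-X,\dots,X\}^{n+p+2m}$.

Let $\mathscr R$ be the set of all sums $\sum_kl_{ik}\mu_k$, as the graph in $\mathbb G$, the node $i$ and the messages $\mu_k$ vary. This set is finite and symmetric, and it contains $0$. Choose a real linear functional $\ell$ that is injective on $\mathscr R$, and scale it so that its values there are more than $2X$ apart.

Let $\mathbf e$ be the first unit vector of $\R^m$, and put
\[
\chi(q)=\det(I-qA),\qquad\Psi(q)=q\adj(I-qA)B\mathbf e.
\]
Then $\chi(0)=1$ and
\begin{equation}\label{fir}
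(I-qA)\Psi=q\chi B\mathbf e.
\end{equation}

Write $\tilde o(t)=(\tilde y(t),\tilde h(t-1))$. Each agent computes
\begin{equation}\label{alg}
\begin{aligned}
\tilde h^a&=\tilde h+\mathbf e\,\chi\,\ell(\tilde\beta),\\
y^a&=\big(\tilde y+C\Psi\,\ell(\tilde\beta),\ (1-q)\tilde h^a\big),\\
\mu^0&=\langle q^4(v,y^a)\rangle,\\
\mu^j&=\langle q^4\tilde\beta^{j-1}\rangle,\qquad j=1,\dots,M,\\
v&=(g^a,r^a)=\Big\langle\sum_{j=0}^Mq^{4(M-j)}\Gamma_j\mu^j\Big\rangle,\\
g&=q^4B\tilde h^a+g^a,\qquad r=r^a+\mathbf e\,\chi\,\ell(\mu).
\end{aligned}
\end{equation}
The decoded value $\tilde\beta(t)=(\tilde\beta^0,\dots,\tilde\beta^M)(t)$ is defined recursively. It is the element of $\mathscr R$ for which
\begin{equation}\label{test}
|\mathbf e^T((1-q)\tilde h^a)(t)|\le X,
\end{equation}
and it is zero if there is none. At most one element passes this test, since $\ell(\tilde\beta(t))$ enters with coefficient one.

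These rules define a machine. Let $\sigma(t)$ store sufficiently long finite windows of $\tilde y$ up to time $t-2$, of $\tilde h$ and $\tilde\beta$ up to $t-3$, and of $\mu$ and $v$ up to $t+1$. All entries range over finite symmetric sets. The new input $\tilde o(t-1)$ determines $\tilde\beta(t-2)$, then $\mu(t+2)$, then $v(t+2)$. The state $\sigma(t)$ determines $g(t)$ and $r(t+1)$. All these maps are odd. Implement the machine by Lemma \ref{machine}, with the $K$ of Step 1.

\textbf{Step 3: boundedness.} In the actual closed loop, put $\beta=\Lp\mu$, so that $\beta_i(t)\in\mathscr R$. Define
\[
\begin{aligned}
z&=\Lp\hat x,& e^a&=e+\Psi\,\ell(\beta),\\
u^a&=u+\mathbf e\,\chi\,\ell(\beta),& h^a&=u^a-\hat u.
\end{aligned}
\]
The superscript $a$ marks a signal from which the messages have been removed. By (\ref{control}), (\ref{impl}) and (\ref{alg}),
\begin{equation}\label{row3}
Kz+u^a=-\Lp r^a+O(1).
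\end{equation}
In this step, the constants in $O(\cdot)$ depend only on $A,B,C,\mathbb G$ and the choices of Step 1. In particular, they do not depend on $X$, $\ell$, $J$, $\gamma$, $\theta$ or the number $X_0$ below.

We fix constants in the order $X_0,X,\ell,R,J,\gamma$, and prove by induction on $t$ that:
\begin{itemize}
\item[(i)] the saturation in $\langle\cdot\rangle$ is inactive at time $t$;
\item[(ii)] $|(z,e^a,u^a,v)(t)|\le X_0$;
\item[(iii)] $\tilde\beta(t)=\beta(t)$.
\end{itemize}

We first record a consequence of (ii). Since $\mathscr R$ is finite, (ii) implies $|u|,|e|,|Ce|\le R$ for a constant $R$ determined by $X_0$, $X$ and $\ell$. Take $J\ge4R+2$, and require $(1-\gamma)(R+1)\le1/2$. Suppose that (ii) holds up to some time. Lemma \ref{slow} then gives $|\hat u|\le R+1$, hence $|h/\gamma|\le J$. By Lemmas \ref{slow} and \ref{machine}, up to that time,
\begin{equation}\label{meas}
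|(1-q)\hat u|\le2,\quad|\tilde y-Ce|\le2,\quad|\tilde h-h|\le4.
\end{equation}

Now assume (i)--(iii) at all times before $t$. At those times, (\ref{meas}) gives
\begin{equation}\label{clean}
\tilde h^a=h^a+O(1),\qquad y^a=\mathcal C\,(z,e^a,u^a)+O(1).
\end{equation}

\emph{Proof of (i).} Each unsaturated rounding changes a value by at most one. By (i), (iii) and induction on $j$, the argument of $\langle\cdot\rangle$ in $\mu^j$ equals
\[
q^{4(j+1)}\Lp^j(v,y^a)+O(1)
\]
up to and including time $t$. This is $O(1+X_0)$, and hence so is the argument in $v$. Thus (i) holds if $X$ is a large enough multiple of $1+X_0$. Up to time $t$, we obtain
\begin{equation}\label{row4}
v=q^D\sum_{j=0}^M\Lp^j\Gamma_j\big(v,\mathcal C\,(z,e^a,u^a)\big)+O(1).
\end{equation}

\emph{Proof of (ii).} For $0\le s<t$, (\ref{agent}) and (\ref{impl}) give
\[
\begin{aligned}
\gamma z(s+1)&=Az(s)+\Lp(B\hat u(s)+g(s))+O(1),\\
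\gamma e(s+1)&=Ae(s)+Bh(s)-g(s)+O(1).
\end{aligned}
\]
The output $g$ takes finitely many values. By the induction hypothesis, the right sides are therefore bounded by a constant $R'$ that is independent of $t$, $\gamma$ and $\theta$. Require $2R'(1-\gamma)\le1$. The factor $\gamma$ on the left can then be replaced by $1$, at the cost of an error of norm at most one.

By (\ref{alg}) and (\ref{clean}), $g=q^4B(u^a-\hat u)+g^a+O(1)$ before time $t$. By (\ref{meas}), $(1-q^4)\hat u=O(1)$ before time $t$. The initial values are $O(1)$. Using (\ref{fir}) and $\Pi z=z$, we find that, up to time $t$,
\begin{equation}\label{row12}
\begin{aligned}
(I-q\Pi A)z-q^5\Lp Bu^a&=q\Lp g^a+O(1),\\
(I-qA)e^a-q(1-q^4)Bu^a&=-qg^a+O(1).
\end{aligned}
\end{equation}
Equations (\ref{row12}), (\ref{row3}) and (\ref{row4}) together say that
\[
\mathcal T_\Gr(z,e^a,u^a,v)=O(1)
\]
up to time $t$. Let $X_0$ be $c_*$ times the constant in this bound. This choice is not circular, since that constant depends on none of $X_0,X,\ell,R,J,\gamma$. Then (\ref{bibo}) gives (ii).

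\emph{Proof of (iii).} The bounds (\ref{meas}) now hold at time $t$ as well. Insert the candidate $\beta(t)$ for $\tilde\beta(t)$. Since all earlier values were decoded correctly,
\[
((1-q)\tilde h^a)(t)=((1-q)u^a)(t)+O(1)=O(1+X_0).
\]
The candidate passes (\ref{test}) if $X$ is a large enough multiple of $1+X_0$. Uniqueness gives (iii), and the induction is complete.

It follows that $z$, $e$, $u$ and $\hat u$ are bounded. So is $\Lp x=z+\Lp e$. The kernel of $\Lp$ is spanned by $\mathbf 1$, so all differences $x_i-x_j$ are bounded. The signals $\xi,\hat\xi,\zeta,\hat\zeta$ are bounded too. Undoing the normalization gives the rate $O(\gamma^t)$. The machine and $\gamma$ were chosen without reference to $C_0$, and hence so were $d$ and $K_d$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{path}}: Local cooperatability follows from Theorem \ref{main}. Suppose that a gain $K_d$ satisfies \textbf{A1)} for the $d$-extension. The matrix $A_d-\lambda B_dK_d$ is block triangular. Its leading block is $A_0-\lambda B_0K_0$, where $K_0$ consists of the first $n+m$ columns of $K_d$.

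Fix an eigenvalue $\vartheta$ of $A$ with $|\vartheta|>1$, and put
\[
P(\lambda)=\det(\vartheta I-A_0+\lambda B_0K_0).
\]
Then $P(0)=0$ and $\deg P\le m$. Stability gives, for $i\ge2$,
\begin{equation}\label{twosided}
(|\vartheta|-1)^{n+m}\le|P(\lambda_i)|\le(|\vartheta|+1)^{n+m}.
\end{equation}
The Laplacian eigenvalues of the path are $2-2\cos(k\pi/N)$, $0\le k<N$. For large $N$, we can pick $m$ of them in $[1,3]$ at mutual distances at least $1/m$. Interpolating $P(\lambda)/\lambda$ at these points gives $|P(\lambda)|\le c\lambda$ on $[0,4]$, where $c$ depends only on $\vartheta,n,m$. Since $\lambda_2\to0$, this contradicts (\ref{twosided}) for large $N$, uniformly in $d$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{star}}: The nonzero Laplacian eigenvalues are $1$ and $N$. Thus \textbf{A1)} requires $a-1<K<(a+1)/N$, which (\ref{range}) excludes.

By (\ref{range}), we can choose $K$ with $a-1<K<(a+31/30)/N$. Put $b=NK-a$ and $\kappa=(N-1)K$. Then
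\[
|a-K|<1,\quad1<b<\tfrac{31}{30},\quad2<\kappa<\tfrac{61}{30},\quad a<\tfrac{121}{60}.
\]
Take $G=a$ and $L=L_u=\theta$, and set $\omega=1-\gamma+(1+C_0)/\theta$. We prove boundedness whenever $\omega$ is below a threshold that depends only on $N,a,K$. The constants in $O(\omega)$ depend only on these as well. Thus $\gamma$ can be fixed first, and $\theta$ then chosen according to $C_0$.

Let node $1$ be the hub, and let $j$ range over the leaves. Let $\bar x$ be the mean of the leaf estimates $\hat x_j$. Put $\delta=\hat x_1-\bar x$ and $\delta_j=\hat x_j-\bar x$. Then
\[
u_1=-\kappa\delta,\qquad u_j=K(\delta-\delta_j).
\]
We use induction on $t$, with $w_i$ as in (\ref{uhat}). The hypothesis is that $\delta,\delta_j,e_i,h_i$ have modulus at most $1$ up to time $t$, and that $|w_1|\le31/30$ and $|w_j|\le1$ before time $t$. It holds at $t=0$, since the initial values are $O(\omega)$.

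Assume it at $t$. For $0\le s\le t$ the output quantizers are unsaturated, so
\[
\gamma\hat x_i(s+1)=(a\hat x_i+u_i-h_i+ae_i)(s)+O(\omega).
\]
Together with (\ref{agent}) and (\ref{uhat}), this gives, for $s\le t$,
\begin{equation}\label{basic}
\begin{aligned}
e_i(s+1)&=h_i(s)+O(\omega),\\
h_i(s+1)&=\dz w_i(s)+O(\omega),\\
w_i(s)&=u_i(s+1)-u_i(s)+h_i(s)+O(\omega).
\end{aligned}
\end{equation}
These relations also hold for negative $s$. For the leaves, they show that $h_j$ and $e_j$ are $O(\omega)$ up to time $t$. Hence $\delta_j(s+1)=(a-K)\delta_j(s)+O(\omega)$, and so $\delta_j=O(\omega)$ up to time $t+1$. Furthermore, for $s\le t$,
\begin{equation}\label{hub}
\begin{aligned}
\delta(s+1)&=-b\delta(s)+ah_1(s-1)-h_1(s)+O(\omega),\\
w_1(s)&=\kappa(\delta(s)-\delta(s+1))+h_1(s)+O(\omega).
\end{aligned}
\end{equation}

Forming $w_1(s)+bw_1(s-1)$ eliminates $\delta$. With $W(s)=(-1)^sw_1(s)$, we obtain, for $s\le t$,
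\begin{equation}\label{Wrec}
W(s)=bW(s-1)-\sum_{k=1}^3c_k\dz W(s-k)+O(\omega),
\end{equation}
where
\[
c_1=\kappa+1,\qquad c_2=\kappa(1+a)-b,\qquad c_3=\kappa a.
\]
These coefficients are positive, $c_1>b$, and their sum is less than $2\kappa(1+a)<13$. For small $\omega$, the induction hypothesis thus gives
\[
|W(s)-W(s-1)|\le\tfrac{31}{900}+\tfrac{13}{30}+O(\omega)<\tfrac12,\qquad s\le t.
\]

Suppose that $W(t-1)\ge0$; the other case is symmetric. Then $W(t-2)$ and $W(t-3)$ exceed $-1$, so their dead-zone terms are nonnegative. Also, $by-c_1\dz y\le b$ for all $y\ge0$. Hence, for small $\omega$,
\[
-\tfrac12<W(t)\le b+O(\omega)\le\tfrac{31}{30}.
\]
For the leaves, (\ref{basic}) and (\ref{hub}) give
\[
|w_j(t)|=\frac{|w_1(t)-h_1(t)|}{N-1}+O(\omega)\le\tfrac8{15}+O(\omega)<1.
\]
By (\ref{basic}), $h_i$ and $e_i$ have modulus at most $1/30+O(\omega)$ up to time $t+1$. Finally, (\ref{hub}) gives
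\[
\begin{aligned}
\kappa(1+b)\delta(t)={}&w_1(t)+\kappa ah_1(t-1)\\
&-(\kappa+1)h_1(t)+O(\omega).
\end{aligned}
\]
Since $\kappa(1+b)>4$, we get $|\delta(t)|\le1/3$, and then $|\delta(t+1)|<1$. This completes the induction. The normalized errors $e_i$ and differences $\hat x_i-\hat x_k$ are bounded, which proves the theorem. \qed

\end{document}
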